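\documentclass[a4paper]{jpconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{A Sharp Speed Limit for Locking onto a Weak Stimulus in Two-Dimensional Continuous Attractor Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast a stimulus may move if the bump of a continuous attractor neural network (CANN) is to lock onto it from almost every initial position. We treat the Gaussian model with divisive inhibition, in the limit of weak stimuli moving along bounded paths. In $d$ dimensions the critical speed is $\sqrt{d\,e^{1-d}}$ times the maximum trackable speed. The factor is $1$ in one dimension, but $\sqrt{2/e}\approx0.858$ in two. At every speed between the critical and the maximum trackable speeds, we construct a closed path that keeps the bump stably unlocked. On a large two-dimensional torus, uniform motion in a suitable direction has the same effect, for a fraction of the initial positions that is bounded below independently of the network size. The results are proved for the full nonlinear network.
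\end{abstract}

\section{Introduction}
Continuous attractor neural networks (CANNs) represent a continuous quantity, such as an orientation or a location, by the position of a localized bump of activity \cite{Amari77,BenYishai95,Zhang96}. Since the bump can rest anywhere, even a weak stimulus can move it. To follow a moving object, the network has to perform two tasks. It must lock onto the stimulus from wherever the bump happens to be, and it must then keep the lock.

The second task is well understood. The lock is lost above a maximum trackable speed \cite{Hansel98,Folias05,Zhong20}, which Fung, Wong and Wu calculated perturbatively for a solvable Gaussian model \cite{Fung08,Fung10}. They then extended the model to the plane \cite{Fung09}. They argued that for weak stimuli the one-dimensional speed limit and lag carry over, and that the dimension matters through distortion modes excited by stronger stimuli. The argument is valid for a bump that is already locked. In one dimension, as we shall see, the same speed limit also governs the first task. To our knowledge, the limit for the first task in higher dimensions has not been determined.

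In this study we find it exactly in the weak stimulus limit. If $v_1$ is the maximum trackable speed, the critical speed in $d$ dimensions is
\begin{equation}
 v_d=\sqrt{d\,e^{1-d}}\;v_1,\qquad v_2\approx0.858\,v_1,\qquad v_3\approx0.637\,v_1 .
 \label{eq:ratio}
\end{equation}
Below $v_d$, almost every bump locks onto the stimulus, whatever bounded path the stimulus takes (Theorem~\ref{th:lock}). This guarantee cannot be extended to any higher speed. At each speed in $(v_d,v_1)$ there is a closed path for which an open set of bumps never locks (Theorem~\ref{th:closed}). In two dimensions with periodic boundaries, the geometry used in the simulations of \cite{Fung09}, the path can be a straight line if the network is large. The failure then affects a fixed fraction of all initial positions (Theorem~\ref{th:torus}). No distortion mode is involved, so one and two dimensions differ for arbitrarily weak stimuli.

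Several ingredients are classical. Projection on the left eigenfunctions is the usual way to find the drift of a bump \cite{Burak12,Kilpatrick13}. The deduction of almost global convergence from volume expansion follows Rantzer \cite{Rantzer01}. The idea that rotations can turn volume contraction into stability comes from control theory \cite{Meerkov80,Arnold83}. Our example on the torus resembles a Cherry flow \cite{Cherry38,Baesens91}, and rests on the mechanism by which a saddle of negative trace creates a stable cycle \cite{Andronov73}. Related questions have been studied for particles driven through periodic landscapes \cite{Herrmann09} and for spurious trajectories in time-varying optimization \cite{Fattahi19}. Our contribution is the threshold (\ref{eq:ratio}), with matching bounds for the nonlinear network.

\section{The Model}
We use the model of \cite{Fung09} in $d$ dimensions. The synaptic input $U$ and the response $r$ obey
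\begin{equation}
 \tau\frac{\partial U}{\partial t}=I^{\rm ext}+\rho\,J*r-U,\qquad
 r=\frac{U^2}{1+k\rho\int U^2dx},\qquad
 J(x)=\frac{A\,e^{-|x|^2/2a^2}}{(2\pi a^2)^{d/2}} .
\end{equation}
Throughout, $k$ is fixed with $0<k<k_c=\rho A^2/[2^{d+2}(2\pi a^2)^{d/2}]$. Without a stimulus, $U_0e^{-|x-z|^2/4a^2}$ is stationary for every $z$ when
\[
 2^{-d/2}\rho AU_0=1+K,\qquad K=k\rho(2\pi a^2)^{d/2}U_0^2 .
\]
We take the larger root $U_0$, for which $K>1$. The stimulus is $I^{\rm ext}=\alpha U_0e^{-|x-y(t)|^2/4a^2}$, with strength $\alpha>0$ and path $y(t)$.

We measure lengths in units of $a$ and times in units of $\tau/\alpha$, so that speeds are in units of $\alpha a/\tau$. Let $G(x)=e^{-|x|^2/4}$, and let $P$ be convolution with $\pi^{-d/2}e^{-|x|^2/2}$, so that $P(G^2)=G$. Then $V=U/U_0$ satisfies
\begin{equation}
 \alpha\frac{\partial V}{\partial t}=-V+N(V)+\alpha G(\cdot-y(t)),\qquad
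 N(V)=\frac{(1+K)P(V^2)}{1+K(2\pi)^{-d/2}\|V\|^2},
 \label{eq:net}
\end{equation}
where $\|\cdot\|$ is the $L^2$ norm. The map $N$ is smooth on $L^2$, because $P$ is bounded from $L^1$ to $L^2$. We also consider the torus of side $\Lambda$. There $V$ is periodic, the norm is taken over $Q=[-\Lambda/2,\Lambda/2]^d$, and the stimulus is summed over its periodic images.

For weak stimuli, the bump position $z$ approximately follows the \emph{tracking law}
\begin{equation}
 \dot z=f(y-z),\qquad f(s)=s\,e^{-|s|^2/2\ell^2}.
 \label{eq:law}
\end{equation}
Discarding the distortion modes gives $\ell=2$ \cite{Fung09}. The limit $\alpha\to0$ of Eq.~(\ref{eq:net}) gives $\ell=\sqrt3$, as shown in section~3. Our statements about Eq.~(\ref{eq:law}) hold for every $\ell$. In statements about the network, $\ell=\sqrt3$.

We write $s=y-z$ and call $\sigma=|s|$ the \emph{lag}. On the torus, $s$ is represented in $Q$. Define
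\begin{equation}
 g(\sigma)=\sigma e^{-\sigma^2/2\ell^2},\qquad v_d=g(\sqrt d\,\ell)=\ell\sqrt d\,e^{-d/2}.
\end{equation}
The maximum of $g$ is $v_1=g(\ell)$, and Eq.~(\ref{eq:ratio}) holds. For $0<v<v_1$, the equation $g(\sigma)=v$ has two roots $\sigma_-<\ell<\sigma_+$. We have $v>v_d$ exactly when $\sigma_+<\sqrt d\,\ell$.

We say that the bump \emph{locks} if $\sigma(t)<\ell$ for all large $t$. A path has speed at most $v$ if it is $v$-Lipschitz. For such a path, Eq.~(\ref{eq:law}) gives
\begin{equation}
 \dot\sigma\le v-g(\sigma)
 \label{eq:radial}
\end{equation}
almost everywhere. Hence the inequality $\sigma\le\sigma_+$ persists once it holds. If $\sigma<\sigma_+$ at some time, then $\limsup\sigma\le\sigma_-$ and the bump locks. This is why $v_1$ is the maximum trackable speed in every dimension. Our question concerns the bumps that start farther away.

Below, $c$ and $C$ denote positive constants that may change from line to line and never depend on $\alpha$.

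\section{Solution to the Model}
We first reduce the network to the tracking law. The errors must be controlled for all times, both in the position of the bump and in its derivative with respect to the initial position.

\subsection{Using the Left Eigenfunctions of the Interaction Kernel}
Let $u=N(u)$ be the stationary bump at the origin, and let $u_z=u(\cdot-z)$. On $\R^d$ we have $u=G$. On the torus, $u$ is constructed in section~3.2. In both cases it is smooth and positive, and has the symmetries of the cube. For some positive constants $B$ and $B_1$ we have $u=P(u^2)/B$, and the interaction kernel $F=DN(u)$ is the compact operator
\[
 F\eta=2P(u\eta)/B-B_1\langle u,\eta\rangle u .
\]
Direct substitution shows that $\partial_iu$ and $\partial_i(u^2)$ are right and left eigenfunctions with eigenvalue~$1$. We need the following property.

\medskip
\noindent(S) \emph{The eigenvalue $1$ of $F$ has algebraic multiplicity $d$, and the rest of the spectrum has real part less than $1$.}
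\medskip

On $\R^d$ this follows from the spectrum found in \cite{Fung09,Fung10}, which we verify briefly. For a polynomial $Y$, completing the square gives
\[
 2P(YG^2)(x)=2G(x)\,\pi^{-d/2}\!\int Y(x/2+x')\,e^{-|x'|^2}dx' .
\]
So $F$ preserves $H_n=\{YG:\deg Y\le n\}$. It acts as $2^{1-n}$ on $H_n/H_{n-1}$ for $n\ge1$, and as $2/(1+K)<1$ on $H_0$. Since $F$ is compact and the union of the $H_n$ is dense, the operator induced on $L^2/H_n$ tends to zero in norm. This proves (S).

Now put
\begin{equation}
 \psi=-\kappa\nabla(u^2),\qquad \kappa^{-1}=2\!\int u(\partial_1u)^2dx,\qquad
 \Phi=u^2*G,\qquad f_u=-\kappa\nabla\Phi .
\end{equation}
On the torus, the integral defining $\kappa$ is over $Q$, and the convolution acts on the periodic function $u^2$. A subscript $z$ will denote translation by $z$. By symmetry, $\langle\psi_z,\partial_zu_z\rangle$ is the identity matrix, and the projection of the stimulus on $\psi_z$ is $\alpha f_u(y-z)$. For $u=G$ we find $\Phi(s)=(4\pi/3)^{d/2}e^{-|s|^2/6}$ and $\kappa^{-1}=\frac13(4\pi/3)^{d/2}$. Hence $f_u=f$ with $\ell=\sqrt3$.

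\begin{lemma}\label{le:red}
Assume {\rm(S)}. For sufficiently small $\alpha$ the following hold, uniformly in the path and in $t\ge0$.

{\rm(i)} If $\|V(0)-u_\zeta\|\le\alpha$, then $V(t)=u_{z(t)}+\eta(t)$ with $\langle\psi_z,\eta\rangle=0$ and
\[
 |z(0)-\zeta|+\|\eta\|+|\dot z-f_u(y-z)|\le C\alpha .
\]

{\rm(ii)} For the solutions with $V(0)=u_\zeta$, the map $\zeta\mapsto z(t)$ is a diffeomorphism, and $M=\partial z/\partial\zeta$ satisfies
\begin{equation}
 \frac{d}{dt}\ln\det M=-(\dv f_u)(y-z)+O(\alpha).
 \label{eq:detnet}
\end{equation}
\end{lemma}

This $z(t)$ is what we mean by the position of the bump in the network.

To prove the lemma, let a prime denote $\alpha\,d/dt$. The implicit function theorem gives the decomposition at $t=0$, with $|z(0)-\zeta|+\|\eta(0)\|\le C\alpha$, and continues it while $\|\eta\|$ is small. Let
\[
 w=N(u_z+\eta)-N(u_z)-F_z\eta+\alpha G(\cdot-y),\qquad
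 L_z=F_z-1-(\partial_zu_z)\langle\psi_z,\cdot\rangle .
\]
Substituting into Eq.~(\ref{eq:net}) and differentiating the constraint, we obtain
\begin{equation}
 z'=\bigl(1-\langle\partial_z\psi_z,\eta\rangle\bigr)^{-1}\langle\psi_z,w\rangle,\qquad
 \eta'=L_z\eta+w-(\partial_zu_z)z' .
 \label{eq:mod}
\end{equation}
By (S), the bounded operator $L_z$ has its spectrum in the open left half-plane. Hence $|\xi|_z^2=\int_0^\infty\|e^{tL_z}\xi\|^2dt$ defines an equivalent norm. The operator $L_z$, and with it this quadratic form, is continuously differentiable in $z$ in operator norm. The bounds are uniform by translational invariance. So there is $\gamma>0$ such that, while $|z'|$ is small,
\begin{equation}
 \xi'=L_z\xi+\chi\quad\Longrightarrow\quad |\xi|_z'\le-\gamma|\xi|_z+C\|\chi\| .
 \label{eq:decay}
\end{equation}
For small $\eta$ we have $\|w\|+|z'|\le C(\alpha+\|\eta\|^2)$. Eq.~(\ref{eq:decay}) and a continuity argument then give $\|\eta\|\le C\alpha$ for all times. The first of Eqs.~(\ref{eq:mod}) becomes $z'=\alpha f_u(y-z)+O(\alpha^2)$, which proves (i).

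For (ii), let $(\delta z,\delta\eta)$ be the derivative of the solution with respect to $\zeta$ in a fixed direction. Taylor's formula gives $D_zw=O(\alpha^2)$ and $D_\eta w=O(\alpha)$. Hence
\begin{align*}
 \delta z'&=-\alpha Df_u(y-z)\,\delta z+O(\alpha^2|\delta z|+\alpha\|\delta\eta\|),\\
 \delta\eta'&=L_z\delta\eta+O(\alpha|\delta z|+\alpha\|\delta\eta\|).
\end{align*}
With $m=|\delta\eta|_z$ and a fixed constant $C_0$, this implies
\[
 m'\le-\gamma m+C_0\alpha(|\delta z|+m),\qquad |\delta z|'\ge-C_0\alpha(|\delta z|+m).
\]
Let $C_1=4C_0/\gamma$. For small $\alpha$ we obtain
\[
 (m-C_1\alpha|\delta z|)'\le-\tfrac12\gamma\,(m-C_1\alpha|\delta z|).
\]
Since $m(0)=0$, we have $m\le C_1\alpha|\delta z|$ at all times. Thus $\delta z'=-\alpha Df_u\,\delta z+O(\alpha^2|\delta z|)$ in every direction. It follows that $M$ remains invertible and that $\dot MM^{-1}=-Df_u+O(\alpha)$. Taking the trace gives Eq.~(\ref{eq:detnet}).

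Finally, $z(t)-\zeta$ is bounded in $\zeta$ at fixed $t$. So $\zeta\mapsto z(t)$ is a proper local diffeomorphism of $\R^d$, hence a covering map, hence a diffeomorphism. On the torus we apply this to the lifted map, which commutes with the lattice translations. \done

\subsection{Using Periodic Boundary Conditions}
On a large torus, $f_u$ is close to $f$. We also need the sign of its divergence far from the stimulus, where $f$ is so small that closeness alone does not decide it.

\begin{lemma}\label{le:torus}
For large $\Lambda$, there is a smooth positive stationary bump $u$ on the torus, with the symmetries of the cube, which satisfies {\rm(S)}. Both $u-G$ and $f_u-f$ are $O(e^{-c\Lambda^2})$ in $C^1(Q)$. Given $\sigma_0>\sqrt d\,\ell$, if $\Lambda$ is large enough then $\dv f_u(s)<0$ for all $s\in Q$ with $|s|\ge\sigma_0$.
\end{lemma}

To prove this, write $N_\Lambda$ for the map $N$ on the torus, and regard $L^2(Q)$ as a subspace of $L^2(\R^d)$. The Gaussian tails give $\|N_\Lambda(G|_Q)-G|_Q\|=O(e^{-c\Lambda^2})$. They also show that $DN_\Lambda(G|_Q)$, extended by zero, differs from the kernel $F$ on $\R^d$ by $O(e^{-c\Lambda^2})$ in Hilbert--Schmidt norm. The second derivative of $N_\Lambda$ is bounded on bounded sets, uniformly in $\Lambda$.

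On functions with the symmetries of the cube, $1-F$ is invertible, since its null vectors are odd. The contraction principle therefore gives a symmetric fixed point $u$ within $O(e^{-c\Lambda^2})$ of $G|_Q$ in $L^2$. The identity $u=P(u^2)/B$ shows that $u$ is smooth and positive. Since $u^2-G^2$ is exponentially small in $L^1(Q)$, it also gives the $C^1$ estimate for $u$. In the same way $\kappa$, and $\Phi$ in $C^2(Q)$, are exponentially close to their values on $\R^d$.

The operator $DN_\Lambda(u)$ is close to $F$ in norm. So its spectrum near $1$ has total multiplicity $d$, and the remainder has real part less than $1$. The eigenfunctions $\partial_iu$ account for this multiplicity, which proves (S).

For the last claim, we have $-\dv f_u=\kappa\Delta\Phi$ and
\[
 \Delta\Phi(s)=\int_{\R^d}\Bigl(\frac{|x-s|^2}{4}-\frac d2\Bigr)G(x-s)\,u(x)^2dx
 \ \ge\ \Phi(s)-C\sup_{|x-s|^2\le2d+4}u(x)^2 .
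\]
For $x$ in this ball and every $x'$, we have $e^{-|x-x'|^2/2}\le CG(s-x')$. Hence $u(x)=P(u^2)(x)/B\le C\Phi(s)$, and
\[
 \Delta\Phi\ge\Phi-C\Phi^2,
\]
with $C$ independent of $\Lambda$. For large $\Lambda$, we have $0<\Phi<1/C$ on the part of $Q$ outside a fixed ball, so $\Delta\Phi>0$ there. Inside that ball, the claim follows from the $C^1$ estimate and
\begin{equation}
 -\dv f(s)=\bigl(|s|^2/\ell^2-d\bigr)e^{-|s|^2/2\ell^2}.
 \label{eq:div}
\end{equation}
This completes the proof. \done

\section{Locking onto a Moving Stimulus}
Two radii now compete. By Eq.~(\ref{eq:radial}), a bump that never locks must keep a lag of at least $\sigma_+$. By Eq.~(\ref{eq:div}), volumes of bump positions contract only at lags below $\sqrt d\,\ell$. We show that a stable failure to lock is possible exactly when $\sigma_+<\sqrt d\,\ell$.

\subsection{Locking below the Critical Speed}

\begin{theorem}\label{th:lock}
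Let $0<v<v_1$.

{\rm(a)} Let $v\le v_d$. For every bounded path in $\R^d$ of speed at most $v$, the solution of the tracking law locks for almost every initial position.

{\rm(b)} Let $v<v_d$ and $R>0$. There is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and every path of speed at most $v$ with $|y|\le R$, the network on $\R^d$ started at $u_\zeta$ locks for almost every $\zeta$ with $|\zeta|\le R$.

{\rm(c)} Let $v<v_d$. For each sufficiently large $\Lambda$ there is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and every path of speed at most $v$, the network on the torus started at $u_\zeta$ locks for almost every $\zeta$.
\end{theorem}

For $d=1$ this covers all speeds below the maximum trackable speed.

To prove (a), we rescale lengths so that $\ell=1$ and take any $R>\sup|y|$. The ball $|z|\le R$ is forward invariant. Let $E$ be the closed set of initial positions in it for which $\sigma\ge\sigma_+$ at all times. All other positions in the ball lock. On $E$ we have $\sqrt d\le\sigma\le2R$, and by Liouville's formula
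\begin{equation}
 \det M(t)=\exp\int_0^t(\sigma^2-d)\,e^{-\sigma^2/2}dt'
 \label{eq:liouville}
\end{equation}
is nondecreasing. The integral $\int_E\det M(t)\,d\zeta$ is the volume of the image of $E$, so it is bounded. By monotone convergence,
\begin{equation}
 \int_0^\infty(\sigma^2-d)\,dt<\infty\quad\text{for almost every }\zeta\in E .
 \label{eq:finite}
\end{equation}
It suffices to show that this integral diverges for every $\zeta\in E$. For $v<v_d$ this is clear, because $\sigma_+>\sqrt d$.

For $v=v_d$, suppose that it converges. Then $v-g(\sigma)$ is integrable, since $0\le v-g(\sigma)\le C(\sigma^2-d)$. Let $\nu=s/\sigma$ and $\chi=v-\dot y\cdot\nu\ge0$. Since $\dot\sigma=v-g(\sigma)-\chi$ and $\sigma$ is bounded, $\chi$ is integrable. Since $\dot z$ is parallel to $\nu$,
\[
 |\dot\nu|^2\le\frac{v^2-(\dot y\cdot\nu)^2}{\sigma^2}\le\frac{2v\chi}{d}.
\]
Integrating $\frac{d}{dt}(y\cdot\nu)=v-\chi+y\cdot\dot\nu$ and using the Cauchy--Schwarz inequality, we obtain $y\cdot\nu\ge vt-C-C\sqrt t$. This contradicts $|y|\le R$, and (a) follows.

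For (b) and (c), choose $\sigma_1\in(\sigma_-,\ell)$ and $\sigma_0\in(\sqrt d\,\ell,\sigma_+)$. By Lemmas~\ref{le:red} and~\ref{le:torus}, Eq.~(\ref{eq:radial}) holds up to an error that is as small as we wish. Thus $\dot\sigma\le-c$ on $[\sigma_1,\sigma_0]$, and a bump whose lag ever falls to $\sigma_0$ locks. Let $E$ be the set of those initial positions in the statement for which $\sigma\ge\sigma_0$ at all times.

In case (b), the ball $|z|\le R+1$ is forward invariant for small $\alpha$, because the inward component of $f(y-z)$ on its boundary is at least $e^{-(2R+1)^2/6}$. So in both cases $z$ stays in a set of finite volume. For $\zeta\in E$, the vector $s$ stays in a fixed compact set on which $\dv f_u<0$. Eq.~(\ref{eq:detnet}) then gives $\det M\ge e^{ct}$ on $E$ for small $\alpha$. Since $\zeta\mapsto z(t)$ is injective, the volume of $E$ is at most $Ce^{-ct}$ for every $t$, and is therefore zero. \done

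\subsection{Failure to Lock onto a Closed Path}

\begin{theorem}\label{th:closed}
Let $d\ge2$ and $v_d<v<v_1$. There are a piecewise smooth periodic path in $\R^d$ of constant speed $v$ and a ball $\mathcal B$ with the following properties.

{\rm(a)} The solutions of the tracking law starting in $\mathcal B$ converge exponentially to one periodic solution, and have $\sigma(t)>\sigma_+$ for all $t\ge0$.

{\rm(b)} For all sufficiently small $\alpha$, every solution of the network with $\|V(0)-u_\zeta\|\le\alpha$ for some $\zeta\in\mathcal B$ has $\sigma(t)>\sigma_+$ for all $t\ge0$.
\end{theorem}

To prove this, we show that a narrow miss of the bump contracts volume. We then combine $2d$ copies of the same miss into a closed path that contracts every direction. We use units with $\ell=1$.

\medskip
\noindent\emph{A single pass.}
Let $y=vt\,\omega$ for $t\in\R$, where $\omega$ is a unit vector. Write $s=p\,\omega+q$ with $q\perp\omega$. The tracking law becomes
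\begin{equation}
 \dot p=v-p\,e^{-|s|^2/2},\qquad \dot q=-q\,e^{-|s|^2/2}.
 \label{eq:pass}
\end{equation}
This is a gradient system, and its only equilibria are $\sigma_\pm\omega$. For $z$ in a bounded set, $f(y-z)$ and its derivatives are $O(e^{-ct^2})$. So each $\zeta$ determines a unique solution with $z(-\infty)=\zeta$, which depends smoothly on $\zeta$.

The length $|q|$ never increases. We have $\dot p\ge v$ for $p\le0$, and $\dot p\ge v-g(p)$ for $p\ge0$. If $p$ ever exceeds $\sigma_+$, it grows at least linearly, and $z$ has a limit $S(\zeta)$ as $t\to\infty$. We then say that the bump \emph{escapes}. Otherwise $s$ is bounded for $t\ge0$ and converges to one of the equilibria. Convergence to $\sigma_-\omega$ is locking, and it occurs exactly when $|s|<\sigma_+$ at some time. Thus escape and locking are both open conditions on $\zeta$.

Near an escaping solution, $z$ remains in a bounded set, so the bound $O(e^{-ct^2})$ applies at both ends of the pass. Hence the flow map from time $-n$ to time $n$ converges to $S$, locally in $C^1$, as $n\to\infty$. Moreover
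\begin{equation}
 \det DS=\exp\int_{-\infty}^\infty(|s|^2-d)\,e^{-|s|^2/2}dt .
 \label{eq:detS}
\end{equation}

By symmetry, the outcome and $\det DS$ depend only on the distance of $\zeta$ from the line of the pass. At distance zero the bump locks. At large distances it moves by less than $1$ in total, and so escapes. Let $b\in(0,\infty)$ be the supremum of the distances at which it does not escape. By openness, a bump at distance $b$ neither escapes nor locks. Its vector $s$ therefore converges to the saddle $\sigma_+\omega$. We claim that
\begin{equation}
 \det DS\to0\quad\text{and}\quad q(+\infty)\to0\quad\text{as the distance decreases to }b .
 \label{eq:miss}
\end{equation}

Since $\sigma_+^2<d$, we can choose $\epsilon\in(0,1)$ such that $|s|^2\le d-\epsilon$ in the box $|p-\sigma_+|\le\epsilon$, $|q|\le\epsilon$. Fix a solution at distance $b$. It lies in the interior of the box from some time $t_0$ on. Escaping solutions that approach it are in the box at time $t_0$, and their first exit times $t_1$ tend to infinity. Eq.~(\ref{eq:pass}) then gives $q(t_1)\to0$, which proves the second limit.

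An escaping solution always has $|s|>\sigma_+$. Once $q(t_1)$ is small, it must therefore leave through the face $p=\sigma_++\epsilon$. Afterwards $\dot p\ge v-g(\sigma_++\epsilon)>0$. So the parts of the integral in Eq.~(\ref{eq:detS}) before $t_0$ and after $t_1$ remain bounded. The part in between is at most $-c(t_1-t_0)$. This proves Eq.~(\ref{eq:miss}).

\medskip
\noindent\emph{Combining the passes.}
Fix an escaping $\zeta_*$ with $\mu=\det DS(\zeta_*)\in(0,1)$. Take a singular value decomposition $DS(\zeta_*)=O_1\Sigma O_2^T$. Let $O=O_2O_3O_1^T$, where $O_3$ permutes the coordinates cyclically. Then
\[
 \bigl(O\,DS(\zeta_*)\bigr)^d=O_2(O_3\Sigma)^dO_2^T=\mu\,{\rm Id}.
\]
Let $\iota$ be the isometry with linear part $O$ that takes $S(\zeta_*)$ to $\zeta_*$. A conjugate of $S$ by an isometry is the map of a pass along another line. Hence
\[
 \Psi_1=\iota^{-d}(\iota S)^d=(\iota^{-(d-1)}S\iota^{d-1})\cdots(\iota^{-1}S\iota)\,S
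\]
is a composition of $d$ passes. It is defined near $\zeta_*$, and $D\Psi_1(\zeta_*)=\mu O^{-d}$. Let $j(x)=\zeta_*+\Psi_1(\zeta_*)-x$, and put $\Psi=(j\Psi_1j)\Psi_1$. This is a composition of $2d$ passes, with
\[
 \Psi(\zeta_*)=\zeta_*,\qquad D\Psi(\zeta_*)=\mu^2O^{-2d}.
\]
The derivative has norm $\mu^2<1$.

\medskip
\noindent\emph{Closing the path.}
On each of the $2d$ lines, measure time from the point nearest the origin and keep only the times $[-n,n]$. Since $d\ge2$, we can join the end of each segment to the start of the next, cyclically, by a curve of length $O(n)$ in the region $|y|\ge vn$. The stimulus traverses these curves at speed $v$. By Gaussian decay, their flow maps tend to the identity in $C^1$ on bounded sets. So the period map of the closed path converges to $\Psi$ in $C^1$ near $\zeta_*$.

For large $n$, the period map is therefore a contraction of a small closed ball $\mathcal B_1$ about $\zeta_*$ into its interior. At the start of every period, the solutions from $\mathcal B_1$ have lag at least $vn-C>\sigma_+$. Since the inequality $\sigma\le\sigma_+$ persists once it holds, it never holds for them. This proves (a), with $\mathcal B$ the concentric ball of half the radius.

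By compactness, the solutions from $\mathcal B_1$ have $\sigma\ge\sigma_++c$ over one period, and they end at distance at least $c$ from the complement of $\mathcal B_1$. By Lemma~\ref{le:red}(i) and Gronwall's inequality, during any one period the network deviates by $O(\alpha)$ from the solution of the tracking law with the same starting position. Part (b) follows by induction over the periods. \done

\subsection{Failure to Lock onto a Uniformly Moving Stimulus}
With periodic boundaries, a straight path returns by itself. If it is slightly tilted, it sweeps the torus along closely spaced parallel lanes. We choose the spacing so that each narrow miss drags the bump into position for the next one.

\begin{theorem}\label{th:torus}
Let $d=2$ and $v_2<v<v_1$. There is $c_v>0$, depending only on $v$, with the following property. For each sufficiently large $\Lambda$, there are a direction $\omega$, a subset of the torus of area at least $c_v\Lambda^2$, and $\alpha_0>0$. If $y(t)=vt\,\omega$, $\alpha\le\alpha_0$, and $\|V(0)-u_\zeta\|\le\alpha$ for some $\zeta$ in this subset, then the network has $\sigma(t)>\sigma_+$ for all $t\ge0$.
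\end{theorem}

To prove this, we again measure all lengths, including $\Lambda$, in units of $\ell$. By Lemmas~\ref{le:red} and~\ref{le:torus}, taking first $\Lambda$ large and then $\alpha$ small, we have
\begin{equation}
 |\dot s-v\omega+f(s)|\le\Lambda^{-3},\qquad |s(0)+\zeta|\le\Lambda^{-2}.
 \label{eq:approx}
\end{equation}
Nothing else about the network is used, and the constants below depend only on $v$.

\medskip
\noindent\emph{The deflection in the plane.}
For $d=2$, the coordinate $q$ in Eq.~(\ref{eq:pass}) is a scalar. Let $h$ be the odd function, defined for $|q|>b$, that takes $q(-\infty)$ to $q(+\infty)$. Since $S$ commutes with translations along the line, $DS$ is triangular and $h'=\det DS>0$. Eq.~(\ref{eq:miss}) gives $h(b+)=h'(b+)=0$. We have $h(q)<q$ for $q>b$. For large $q$ the bump moves by less than $1$, so Eqs.~(\ref{eq:pass}) and (\ref{eq:detS}) give
\begin{equation}
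 |h(q)-q|+|h'(q)-1|\le Ce^{-q^2/4}.
 \label{eq:tail}
\end{equation}
In particular, $h$ is a Lipschitz increasing bijection from $(b,\infty)$ to $(0,\infty)$.

Choose $\delta>0$ such that $h'\le1/8$ on $(b,b+3\delta]$, and set
\[
 \beta=b+2\delta,\qquad \sin\theta=\beta/\Lambda,\qquad \omega=(\cos\theta,-\sin\theta),\qquad
 q=s_1\sin\theta+s_2\cos\theta ,
\]
with $0<\theta<\pi/2$. When $s$ leaves $Q$ through the right edge and re-enters on the left, $q$ decreases by exactly $\beta$.

\medskip
\noindent\emph{One crossing of the cell.}
Suppose that $-\Lambda/2\le s_1\le-\Lambda/4$ and $b+\delta\le|q|\le\Lambda/3$ at some time. We claim that $s$ then reaches the right edge, keeping $|s|>\sigma_+$, and re-enters on the left with
\begin{equation}
 q_{\rm new}=h(q)-\beta+O(\Lambda^{-2}).
 \label{eq:return}
\end{equation}

Let $\tilde s$ be the solution of Eq.~(\ref{eq:pass}) in the plane through the same point. Since $p\le-\Lambda/5$ there, $\tilde q(-\infty)=q+O(e^{-c\Lambda^2})$. The planar solutions with $|\tilde q(-\infty)|\ge b+\delta/2$ satisfy $|\tilde s|\ge\sigma_++c$, and the displacement of the bump along them is at most $C$. This follows by compactness for bounded $|\tilde q(-\infty)|$, and by Gaussian decay otherwise. Thus $\tilde s$ stays within distance $C$ of a uniform motion with velocity $v\omega$, and
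\[
 \int_{-\infty}^\infty\sup_{|x|\le1}\|Df(\tilde s(t)+x)\|\,dt\le C .
\]
Gronwall's inequality and Eq.~(\ref{eq:approx}) give $|s-\tilde s|\le C\Lambda^{-2}$ for a time $2\Lambda/v$, or until $s$ leaves $Q$. It cannot leave through the top or the bottom, because $|s_2|\le\Lambda/3+C$. It cannot leave through the left edge, where $\dot s_1>0$. So it reaches the right edge within this time. There $\tilde q$ differs from $\tilde q(+\infty)$ by $O(e^{-c\Lambda^2})$, and the claim follows.

\medskip
\noindent\emph{The trap.}
If $|q|\in[\beta-\delta,\beta+\delta]$ at the start of a crossing, then $|h(q)|\le3\delta/8$. Eq.~(\ref{eq:return}) gives $|q_{\rm new}+\beta|\le\delta/2$. So the same condition holds at every later crossing, and the lag exceeds $\sigma_+$ forever.

\medskip
\noindent\emph{The positions that enter the trap.}
Define $q_0=\beta$ and $q_n=h^{-1}(q_{n-1}+\beta)$. Then
\[
 q_n-q_{n-1}-\beta=q_n-h(q_n)>0 .
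\]
Hence $q_n\ge(n+1)\beta$. By Eq.~(\ref{eq:tail}) these differences are summable, so $q_n\le n\beta+C$. For the same reason,
\[
 \Gamma=\prod_{n\ge1}\max\Bigl(1,\sup_{|q-q_n|\le\delta}h'(q)\Bigr)<\infty .
\]
Let $Z$ be the union, over $0\le n\le\Lambda/(4\beta)$, of the strips
\[
 -\Lambda/2+1\le s_1\le-\Lambda/4-1,\qquad |q-q_n|\le\frac{\delta}{2\Gamma}.
\]
Suppose that $-\zeta$ lies in the $n$th strip. By induction on $i\le n$, Eq.~(\ref{eq:return}) shows that after $i$ crossings
\[
 |q-q_{n-i}|\le\Gamma\Bigl(\frac{\delta}{2\Gamma}+C(i+1)\Lambda^{-2}\Bigr)\le\delta,
\]
provided that $\Lambda$ is large. These values of $q$ lie in the range where the claim applies. After $n$ crossings the solution is in the trap, and its lag has exceeded $\sigma_+$ throughout.

The strips are disjoint, there are at least $\Lambda/(4\beta)$ of them, and each has area at least $\Lambda\delta/(5\Gamma)$. The theorem follows with the subset $-Z$ and $c_v=\delta/(20\beta\Gamma)$. \done

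\section{Conclusion and Discussion}
We have found how far the one-dimensional picture of tracking extends to higher dimensions. For weak stimuli, a lock can be kept up to the speed $v_1$ in every dimension. It is acquired from almost every position, along every bounded path, only up to $v_d$. In physical units, the two speeds of the planar network are, to leading order in $\alpha$,
\[
 v_1=\sqrt{\frac3e}\,\frac{\alpha a}{\tau},\qquad v_2=\frac{\sqrt6}{e}\,\frac{\alpha a}{\tau}.
\]
Their ratio does not depend on the inhibition, and it is the same for the approximate law of \cite{Fung09}. Between the two speeds, a bump that starts near the stimulus follows it, while another bump driven by the same stimulus can stably fail to reach it.

The difference has a geometric origin. The speed $v_1$ is the pull $g(\sigma)$ at the lag where the pull is largest. The speed $v_d$ is the pull at the lag where its flux through a sphere, proportional to $\sigma^{d-1}g(\sigma)$, is largest. The two lags coincide only in one dimension. Between them, the pull separates neighbouring bumps radially, but compresses volumes more strongly in the transverse directions.

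Some questions remain open. For the network, our results require sufficiently small $\alpha$ and, on the torus, sufficiently large $\Lambda$. We have not computed these bounds, and the case $v=v_d$ is decided only for the tracking law. The paths in Theorems~\ref{th:closed} and~\ref{th:torus} are specially chosen, and the fraction $c_v$ that we obtain may be small. It would be useful to know the largest fraction of positions that can fail at a given speed, and how long the unlocked states survive in the presence of noise.

\end{document}
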